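# Upper-Linearization on Slices of Constant Scale: Optimal Coefficients for Sequential Diversification

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential diversification, a user reads a ranking until the first rejected item, and the goal is to maximize the expected diversity of the accepted items. We determine the best polynomial-time approximation coefficient for both versions of this problem studied by Wang, Tu and Gionis, with arbitrary item-dependent acceptance probabilities. For the sum of pairwise distances, earlier guarantees degenerate as the probabilities spread out. We cover the near-optimal rankings by polynomially many polytopes on which a point-dependent linearization coefficient is constant. This gives the coefficient $1/2-\epsilon$, offline and online, and $1/2$ cannot be exceeded under the Exponential Time Hypothesis. For coverage, and for every monotone submodular objective, a greedy rule achieves a constant $\alpha_\star\approx0.674$ defined by a differential equation. The previous coefficient was $1/2$, and exceeding $\alpha_\star$ is NP-hard.

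## 1 Introduction

Search and recommendation systems try to show diverse results to users who may leave at any time. In the model of Wang, Tu and Gionis [21], which builds on [4], a user accepts item $u$ with probability $p_u$ and otherwise quits. The task is to rank the items so that the accepted set has large expected diversity. The problem is NP-hard, so we ask for the largest *approximation coefficient* attainable in polynomial time.

Two diversity measures are studied in [21]. For the sum of pairwise distances (MaxSSD), they obtain the coefficient $1/2$ when all $p_u$ are equal. For probabilities in an interval $[a,b]\subset(0,1)$, their reduction loses a factor $\frac{a(1-b)}{2b(1-a)}$. Their algorithms for this case search exhaustively over the first few positions, which capture the objective only when $b$ stays away from $1$. To our knowledge, no coefficient independent of the probabilities was known. For coverage (MaxSCD), they give the coefficient $1/2$.

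Our starting point is the work of Pedramfar and Aggarwal [17] on objectives whose marginal gains rise and then fall. MaxSSD has this shape: with unit distances and a common probability $p$, position $i$ contributes $(i-1)p^i$. They average gradients along the segment from the origin to the current point, and obtain a linear upper bound whose coefficient depends on the scale of that point. They then restrict the learner to the convex hull of the maximal feasible points, where the scale cannot vanish.

With unequal probabilities, maximal points are not enough. A given risk of losing the user can be spent on one risky item or on many safe ones, so their scales can differ by a factor of order $n$. We instead restrict the learner to slices on which each of a constant number of prefixes has a prescribed size, and we learn the best slice.

We prove the following.

- **Sum diversity.** For every fixed $\epsilon>0$, MaxSSD has a polynomial-time $(1/2-\epsilon)$-approximation (Theorem 4). The objective may include a submodular relevance term. For $\sigma$-semi-metrics the coefficient is $1/(2\sigma)-\epsilon$. These coefficients are optimal under the Exponential Time Hypothesis, ETH (Theorem 5).
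- **Coverage.** For monotone submodular objectives, a greedy rule has coefficient $\alpha_\star\approx0.674$ (Theorem 6). This is optimal unless $\mathrm P=\mathrm{NP}$, even for MaxSCD with equal probabilities (Theorem 7).
- **Online learning.** The coefficient $1/(2\sigma)-\epsilon$ is attained with $O(\sqrt T)$ regret against adversarial objectives (Theorem 3). Both offline coefficients are attained with $\tilde O(\sqrt T)$ regret when the probabilities must be learned from user feedback (Corollary 2).

## 2 Background and Notation

Let $V$ be a set of $n$ items. An item with $p_u=0$ is never accepted and can be placed last, so we assume $p_u\in(0,1]$. The *cost* of $u$ is $c_u=-\ln p_u$, and $c(S)=\sum_{u\in S}c_u$.

For a ranking $\pi=(\pi_1,\dots,\pi_n)$, let $\pi[i]=\{\pi_1,\dots,\pi_i\}$. The user accepts all of $\pi[i]$ with probability $e^{-c(\pi[i])}$. Equivalently, the accepted set is the longest prefix of cost at most $E$, where $E$ is exponential with mean $1$. For a monotone set function $f$ with $f(\emptyset)=0$, the expected value of the accepted set is
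$$J_f(\pi)=\sum_{i=1}^n e^{-c(\pi[i])}\big(f(\pi[i])-f(\pi[i-1])\big).\tag{1}$$
We write $\mathrm{OPT}_f=\max_\pi J_f(\pi)$ and $f(u\mid S)=f(S\cup\{u\})-f(S)$. The multilinear extension $\hat f(z)$ is the expectation of $f$ on a set containing each $u$ independently with probability $z_u$.

In the online problem, $p$ is known and an oblivious adversary fixes $f_1,\dots,f_T$. In round $t$ the learner chooses a ranking, earns its value under $J_{f_t}$, and then gets access to $f_t$. We use two standard algorithms.

- Online Gradient Ascent (OGA) [24], on a convex set of diameter at most $R$, has regret at most $\frac32RB\sqrt T$ for every sequence of reward vectors of norm at most $B$.
- Hedge [7], with $N$ experts and rewards in $[0,1]$, has expected regret at most $\sqrt{(T/2)\ln N}$.

We treat real arithmetic and projections onto explicit polytopes as exact. Rounding the costs up to multiples of $\epsilon/n$ makes our polytopes rational and changes (1) by a factor of at most $e^{\epsilon}$.

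The next statement is the case $\theta\equiv1$, $\gamma=1$ of the upper-linearization theorem of [17]. This case is due to [23]; see also [6].

**Theorem 1 ([17, 23]).** *Let $g$ be nonnegative, monotone and submodular. For all $y,z\in[0,1]^V$,*
$$\Big\langle\int_0^1e^{r-1}\nabla\hat g(rz)\,dr,\;y-z\Big\rangle\ge(1-1/e)\,\hat g(y)-\hat g(z).$$

## 3 Diversity Objectives and Templates

Fix $\sigma\ge1$. A *$\sigma$-semi-metric* is a symmetric function $d\ge0$ with $d(u,u)=0$ and
$$d(u,v)\le\sigma\big(d(u,a)+d(a,v)\big)\qquad\text{for all }u,v,a.$$
Metrics have $\sigma=1$, and squared Euclidean distances have $\sigma=2$.

Let $\mathcal F_\sigma$ be the class of functions
$$f=g+D,\qquad D(S)=\sum_{\{u,v\}\subseteq S}d(u,v),$$
where $g$ is monotone submodular with $g(\emptyset)=0$ and $d$ is a $\sigma$-semi-metric. We are given $d$ and a value oracle for $g$. MaxSSD is the case $g=0$, $\sigma=1$. MaxSCD is the case where $d=0$ and $g$ is a coverage function.

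The class is closed under nonnegative combinations. It also contains our benchmark
$$\tilde f=(1-1/e)\,g+\frac{D}{2\sigma}\;\ge\;\frac f{2\sigma}.$$

**Templates.** Fix $\epsilon\in(0,1)$ and set
$$\delta=\epsilon/4,\qquad L=2\ln(4/\delta),\qquad m=\lceil2L/\delta\rceil+6.$$
An item is *big* if $c_u>\delta$, and *small* otherwise.

**Definition 1.** A *template* is a sequence $(H_\ell,\beta_\ell,k_\ell)_{\ell=1}^m$ in which

- $H_1\subseteq\dots\subseteq H_m$ are sets of big items with $|H_m|\le m$;
- $\beta_1\le\dots\le\beta_m$ lie in $\{0,\delta,\dots,m\delta\}$;
- $k_\ell\in\{1,\dots,n\}$.

Its *slice* $\mathcal K$ consists of the chains $Z=(z_1\le\dots\le z_m)$ in $[0,1]^V$ such that, for every $\ell$,
$$z_{\ell u}=\mathbf 1[u\in H_\ell]\ \text{ for big }u,\qquad\sum_{u\text{ small}}c_uz_{\ell u}\le\beta_\ell,\qquad\|z_\ell\|_1=k_\ell.$$

We discard templates whose slice is empty. At most $((n+1)(m+1))^{2m}$ templates remain.

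Put $Q_\ell=e^{-c(H_\ell)-\beta_\ell}$, $Q_{m+1}=0$ and $w_\ell=Q_\ell-Q_{\ell+1}$. Then $w_\ell\ge0$ and $\sum_\ell w_\ell\le1$. With $z_0=0$, the relaxed objective on the slice is
$$R_f(Z)=\sum_{\ell=1}^m w_\ell\,\hat f(z_\ell)=\sum_{\ell=1}^mQ_\ell\big(\hat f(z_\ell)-\hat f(z_{\ell-1})\big).\tag{2}$$

**Rounding.** Given $Z\in\mathcal K$, draw independent uniform variables $\xi_u\in[0,1)$ and let $S_\ell=\{u:\xi_u<z_{\ell u}\}$. The ranking $\mathtt{Round}(Z)$ lists $S_1$, then $S_2\setminus S_1$, and so on, and finally $V\setminus S_m$. Within each group it follows a fixed order of $V$.

The next two lemmas, proved in Appendices B and C, show that little is lost in either direction.

**Lemma 1.** *For every $f\in\mathcal F_\sigma$, some slice contains a point $Y$ with $R_f(Y)\ge(1-2\delta)\,\mathrm{OPT}_f$.*

**Lemma 2.** *For every $f\in\mathcal F_\sigma$, every slice $\mathcal K$ and every $Z\in\mathcal K$, we have $\mathbb E\,J_f(\mathtt{Round}(Z))\ge e^{-2\delta}R_f(Z)$.*

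## 4 Diversity Objectives are Upper-Linearizable on Every Slice

For $f=g+D$, define the surrogate gradient
$$\mathfrak g(f,z)=\int_0^1\big(e^{r-1}\nabla\hat g(rz)+\nabla\hat D(rz)\big)\,dr.$$
As in [17], its coefficient depends on the scale of the current point. The triangle-inequality computation in the proof is familiar from [3, 8].

**Theorem 2.** *For $f=g+D\in\mathcal F_\sigma$ and $y,z\in[0,1]^V$ with $y\neq0$,*
$$\langle\mathfrak g(f,z),y-z\rangle\ge(1-1/e)\,\hat g(y)+\frac{\|z\|_1}{2\sigma\|y\|_1}\,\hat D(y)-\hat f(z).$$

*Proof.* Let $A$ be the matrix of $d$. Then $\hat D(z)=\frac12z^\top Az$ and $\int_0^1\nabla\hat D(rz)\,dr=\frac12Az$.

Multiply $d(u,v)\le\sigma(d(u,a)+d(a,v))$ by $y_uy_vz_a$ and sum over $u,v,a$. This gives
$$\|z\|_1\,y^\top Ay\le2\sigma\|y\|_1\,z^\top Ay.$$
Hence
$$\langle\tfrac12Az,\,y-z\rangle\ge\frac{\|z\|_1}{2\sigma\|y\|_1}\hat D(y)-\hat D(z).$$
Adding Theorem 1 completes the proof. ∎

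Any two points $Y,Z$ of a slice satisfy $\|y_\ell\|_1=\|z_\ell\|_1$ for every $\ell$. Summing Theorem 2 with the weights $w_\ell$ therefore gives a uniform coefficient.

**Corollary 1.** *For every slice $\mathcal K$, all $Y,Z\in\mathcal K$ and all $f\in\mathcal F_\sigma$,*
$$\sum_{\ell=1}^m\langle w_\ell\,\mathfrak g(f,z_\ell),\,y_\ell-z_\ell\rangle\ge R_{\tilde f}(Y)-R_f(Z).$$

## 5 Main Algorithm

We estimate the surrogate as follows. Draw $r$ uniformly from $[0,1]$. For each $\ell$, draw a set $U_\ell$ that contains each $u$ independently with probability $rz_{\ell u}$. Return
$$\mathcal G(f,Z)_{\ell u}=w_\ell\Big(e^{r-1}g\big(u\mid U_\ell\setminus\{u\}\big)+\frac12\sum_vz_{\ell v}\,d(u,v)\Big).\tag{3}$$
The $\ell$-th row of this estimate has mean $w_\ell\,\mathfrak g(f,z_\ell)$.

> **Algorithm 1.** Keep one copy of OGA on each slice, and run Hedge over the templates. In round $t$:
>
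> 1. Each copy proposes $\mathtt{Round}(Z_t)$, where $Z_t$ is its current iterate.
> 2. Play the proposal $\pi^t$ of the template sampled by Hedge.
> 3. Give each copy the reward vector $\mathcal G(f_t,Z_t)$.
> 4. Give Hedge the value of every proposal under $J_{f_t}$.

A round takes $(nm)^{O(m)}$ operations, where $m=O(\epsilon^{-1}\log(2/\epsilon))$. This is polynomial for fixed $\epsilon$. The next two theorems are proved in Appendix D.

**Theorem 3.** *If $f_t\in\mathcal F_\sigma$ and $f_t(V)\le1$ for every $t$, then Algorithm 1 satisfies*
$$\mathbb E\sum_{t=1}^TJ_{f_t}(\pi^t)\ge(1-\epsilon)\max_\pi\sum_{t=1}^TJ_{\tilde f_t}(\pi)-\tfrac32n\sqrt{mT}-\sqrt{mT\ln\big((n+1)(m+1)\big)}.$$

**Theorem 4.** *For fixed $\epsilon$ and $\sigma$, there is a randomized polynomial-time algorithm that, given any probabilities $p$ and any $f\in\mathcal F_\sigma$, returns a ranking $\pi$ with*
$$\mathbb E\,J_f(\pi)\ge\Big(\frac1{2\sigma}-\epsilon\Big)\mathrm{OPT}_f.$$

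Appendix E proves a matching bound.

**Theorem 5.** *Assume ETH, and fix $\epsilon>0$ and a rational $\sigma\ge1$. No polynomial-time algorithm has coefficient $\frac1{2\sigma}+\epsilon$ on $\mathcal F_\sigma$, even when $g=0$ and all probabilities are equal. Under randomized ETH, the same holds for randomized algorithms.*

## 6 Coverage and Submodular Objectives

For $d=0$, Theorem 3 has coefficient arbitrarily close to $1-1/e$. It compares each prefix with an optimal prefix of about the same cost. A better coefficient comes from comparing prefixes of different costs. As in the surrogate of [17], we weight marginal gains along the path from the origin, with weights determined by a differential equation.

**Lemma 3.** *The equation*
$$v'(b)=v(b)-\frac b{b+v(b)}$$
*has exactly one solution $v:[0,\infty)\to(0,1]$. It satisfies $v(0)\le17/33$.*

The proof is in Appendix F. Define
$$\rho=1+v(0),\qquad\alpha_\star=1/\rho,\qquad\tau(b)=\int_0^b\frac{s}{s+v(s)}\,ds.$$
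Lemma 3 gives $\alpha_\star\ge0.66>1-1/e$. Numerical integration gives $\alpha_\star\approx0.674$; no proof uses this value.

The map $\tau$ is an increasing bijection of $[0,\infty)$ with $\tau'\le1$. By the differential equation, the logarithmic derivative of $1+b+v$ is $v/(b+v)=1-\tau'$. Hence $(1+b+v)e^{-b}=\rho e^{-\tau}$. Multiplying by $\tau'=b/(b+v)$ gives
$$e^{-b}\big(\tau'(b)+b\big)=\rho\,e^{-\tau(b)}\tau'(b).\tag{4}$$

Let $\kappa_u=(1-p_u)/p_u=e^{c_u}-1$, and let $\kappa(S)=\sum_{u\in S}\kappa_u$.

> **Algorithm 2.** List the items with $p_u=1$ first. Then repeatedly append an unlisted item that maximizes $g(u\mid S)/\kappa_u$, where $S$ is the set listed so far.

For additive $g$, this is the known optimal rule for the cascade model [1, 11].

**Theorem 6.** *For all probabilities $p$ and every monotone submodular $g$ with $g(\emptyset)=0$, the ranking $\pi$ of Algorithm 2 satisfies $J_g(\pi)\ge\alpha_\star\mathrm{OPT}_g$.*

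*Proof.* Let $A_0$ be the set of items with $p_u=1$, and let $u_1,\dots,u_q$ be the other items in the order chosen. Put
$$A_i=A_0\cup\{u_1,\dots,u_i\},\qquad\lambda_i=\frac{g(u_i\mid A_{i-1})}{\kappa_{u_i}},\qquad\lambda_{q+1}=0.$$
Monotonicity, submodularity and the greedy choice give $g(S)\le g(A_{i-1})+\lambda_i\kappa(S)$ for every $S$ and every $i\le q+1$. Thus $g(S)\le\varphi(\kappa(S))$, where
$$\varphi(x)=\min_{1\le i\le q+1}\big(g(A_{i-1})+\lambda_ix\big)$$
is concave and nondecreasing.

*An upper bound on the optimum.* Let $\Phi(x)=\int_0^\infty e^{-b}\varphi(x+b)\,db$. Then $\Phi$ is concave, $\Phi\ge\varphi$, and $\Phi'=\Phi-\varphi$. Concavity gives
$$\Phi(x+\kappa_u)\le\Phi(x)+\kappa_u\big(\Phi(x)-\varphi(x)\big).$$
Since $p_u\kappa_u=1-p_u$, it follows that
$$(1-p_u)\,\varphi(x)+p_u\,\Phi(x+\kappa_u)\le\Phi(x).$$

Fix any ranking, and let $S$ be its random accepted set. By backward induction on the position, the conditional mean of $\varphi(\kappa(S))$ after the user has accepted a prefix of $\kappa$-weight $x$ is at most $\Phi(x)$. Hence $\mathrm{OPT}_g\le\Phi(0)$.

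*Changing the scale.* Let $b_i=\tau^{-1}(c(A_i))$ for $0\le i\le q$, and let $b_{q+1}=\infty$. On $[b_{i-1},b_i)$, bound $\varphi$ by its $i$-th affine function. Collecting the terms that contain each $\lambda_i$, we get
$$\Phi(0)\le g(A_0)+\sum_{i=1}^q\lambda_i\Big(\kappa_{u_i}e^{-b_i}+\int_{b_{i-1}}^{b_i}b\,e^{-b}\,db\Big).\tag{5}$$
Since $\tau(b_i)-\tau(b)\le b_i-b$ for $b\le b_i$,
$$\kappa_{u_i}e^{-b_i}=\int_{b_{i-1}}^{b_i}e^{\tau(b_i)-\tau(b)-b_i}\,\tau'(b)\,db\le\int_{b_{i-1}}^{b_i}e^{-b}\,\tau'(b)\,db.$$

*Combining the bounds.* By (4), the bracket in (5) is at most
$$\rho\big(e^{-c(A_{i-1})}-e^{-c(A_i)}\big)=\rho\,\kappa_{u_i}e^{-c(A_i)}.$$
Therefore
$$\mathrm{OPT}_g\le g(A_0)+\rho\sum_{i=1}^qe^{-c(A_i)}g(u_i\mid A_{i-1})\le\rho\,J_g(\pi).\qquad∎$$

The same differential equation produces hard instances, as shown in Appendix G.

**Theorem 7.** *For every $\epsilon>0$, it is NP-hard to approximate MaxSCD with coefficient $\alpha_\star+\epsilon$, even when all probabilities are equal.*

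## 7 Results for Unknown Probabilities

Now suppose that $f$ is known, $f(V)\le1$, and $p$ is unknown. An independent user arrives in each round, and the learner observes only the accepted items and the first rejected one. The optimism argument of [13, 22] transfers our offline coefficients to this setting; Appendix H gives the details.

**Corollary 2.** *Let $\alpha=\frac1{2\sigma}-\epsilon>0$ if $f\in\mathcal F_\sigma$, or let $\alpha=\alpha_\star$ if $f$ is monotone submodular. There is a polynomial-time learner with*
$$\mathbb E\sum_{t=1}^TJ_f(\pi^t)\ge\alpha\,T\,\mathrm{OPT}_f-O\big(n\sqrt{T\log(2nT)}\big).$$

## 8 Conclusion

The approximation thresholds of sequential diversification are $1/2$ for metric sum diversity, assuming randomized ETH, and $\alpha_\star$ for coverage, assuming $\mathrm P\ne\mathrm{NP}$. In both cases, arbitrary probabilities have the same threshold as equal ones. Two questions remain. Our running time for sum diversity is exponential in $1/\epsilon$, and we do not know whether this is necessary. For adversarial submodular objectives, we have only proved coefficients below $1-1/e$, rather than $\alpha_\star$.

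## Appendix A. Related Work

**Diversity of sets.** The coefficient $1/2$ is known for max-sum dispersion under a cardinality constraint [10], and with submodular relevance under a matroid constraint [3]. Semi-metrics and their connection to dense-subgraph hardness are treated in [8]. In these problems all maximal solutions have the same size. Our Theorem 5 adapts the usual dense-subgraph reduction.

**Submodular ranking.** The earlier coefficient for MaxSCD comes from ordered submodularity [12]. When the user's patience does not depend on the items shown, $1-1/e$ is attainable [2]. Constant factors for a related cascade model appear in [20]. Comparing a greedy sequence with an optimal one after a change of time is an idea from min-sum set cover [5, 18]. Our use of disjoint weighted copies of a hard coverage instance follows [5].

**Linearization and enumeration.** The reduction from upper-linearizable to online linear optimization is from [16]. Point-dependent coefficients, and restricting the action set to control them, are from [17]. Enumerating expensive items and treating the rest fractionally is standard for knapsack constraints [14, 19].

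## Appendix B. Proof of Lemma 1

Let $o$ be an optimal ranking. Let $K$ be the largest index $i$ such that $o[i]$ has cost at most $L$ once its two most expensive items are removed. For $i=1$ this remaining cost is taken to be $0$.

*The tail is negligible.* Expanding (1) gives
$$\mathrm{OPT}_f=\sum_ie^{-c(o[i])}g(o_i\mid o[i-1])+\sum_{j<i}e^{-c(o[i])}d(o_j,o_i).$$
Let $W$ be the sum of the terms with $i>K$. Form a random ranking by keeping each item independently with probability $1/2$ and moving the other items to the end.

Consider a pair $j<i$. Counting only the event that both items are kept, its expected contribution to the new ranking is at least
$$\frac14\,p_{o_j}p_{o_i}\,d(o_j,o_i)\prod_{l<i,\ l\ne j}\frac{1+p_{o_l}}2.$$
We have $(1+p_u)/2\ge\sqrt{p_u}=p_ue^{c_u/2}$. If $i>K$, the items in the product have total cost greater than $L$. The contribution is then at least $\frac14e^{L/2}$ times the original term.

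The same bound holds for the $g$-term of each $i>K$. Indeed, when $o_i$ is kept, its predecessors form a subset of $o[i-1]$, so its marginal gain can only increase.

All other contributions are nonnegative, and the new ranking has value at most $\mathrm{OPT}_f$. Hence $\frac14e^{L/2}W\le\mathrm{OPT}_f$, which means $W\le\delta\,\mathrm{OPT}_f$.

*The head fits a template.* The *signature* of an index $i\le K$ is the pair $(H,\beta)$, where $H$ is the set of big items in $o[i]$ and $\beta$ is the cost of its small items, rounded up to a multiple of $\delta$.

The set $o[K]$ contains at most $L/\delta+2$ big items, and its small items cost at most $L+2\delta$. Both components of the signature are monotone in $i$. So there are at most $2L/\delta+6\le m$ distinct signatures $(H_\ell,\beta_\ell)$.

Let $k_\ell$ be the last index with the $\ell$-th signature, and let $y_\ell$ be the indicator vector of $o[k_\ell]$. Repeat the last entry if necessary to reach length $m$. This defines a template and a point $Y$ of its slice.

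An index $i$ with the $\ell$-th signature satisfies $e^{-c(o[i])}\le e^\delta Q_\ell$. By (1) and (2),
$$(1-\delta)\,\mathrm{OPT}_f\le\mathrm{OPT}_f-W\le e^\delta R_f(Y).$$
The lemma follows from $e^{-\delta}(1-\delta)\ge1-2\delta$. ∎

## Appendix C. Proof of Lemma 2

Fix $\ell$, and put $S_0=\emptyset$. The big items of $S_\ell$ are exactly those in $H_\ell$. For items $u,v$, possibly equal, define
$$X_{uv}=\exp\Big(-c(H_\ell)-\sum_{a\text{ small},\ a\notin\{u,v\}}c_a\mathbf 1[a\in S_\ell]\Big).$$
This variable does not depend on $\xi_u$ or $\xi_v$, and it is nondecreasing in every other $\xi_a$. Jensen's inequality gives $\mathbb E X_{uv}\ge Q_\ell$. Moreover, every item of $S_\ell$ is accepted with probability at least $e^{-c(S_\ell)}\ge e^{-2\delta}X_{uv}$.

*Distances.* The event that a pair $\{u,v\}$ is contained in $S_\ell$ but not in $S_{\ell-1}$ depends only on $\xi_u$ and $\xi_v$. It is therefore independent of $X_{uv}$. The pairs completed in group $\ell$ thus contribute, in expectation, at least
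$$e^{-2\delta}Q_\ell\;\mathbb E\big[D(S_\ell)-D(S_{\ell-1})\big].$$

*The submodular term.* Condition on $u\in S_\ell\setminus S_{\ell-1}$, an event that depends only on $\xi_u$. The predecessors of $u$ are $S_{\ell-1}$ together with the items of $S_\ell$ that precede $u$ in the fixed order. This set can only shrink when another $\xi_a$ increases. By submodularity, the marginal gain of $u$ is nondecreasing in these variables.

Harris's inequality [9] states that bounded nondecreasing functions of independent variables have nonnegative covariance. Apply it to this marginal gain and $X_{uu}$, and sum over $u$. Group $\ell$ contributes, in expectation, at least
$$e^{-2\delta}Q_\ell\;\mathbb E\big[g(S_\ell)-g(S_{\ell-1})\big].$$

Finally, $\mathbb Ef(S_\ell)=\hat f(z_\ell)$. Summing both bounds over $\ell$ and using (2) proves the lemma. ∎

## Appendix D. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Apply Lemma 1 to $\sum_t\tilde f_t\in\mathcal F_\sigma$. It gives a slice $\mathcal K$ and a point $Y\in\mathcal K$, both fixed before the game, such that
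$$\sum_tR_{\tilde f_t}(Y)\ge(1-2\delta)\max_\pi\sum_tJ_{\tilde f_t}(\pi).$$

Let $Z_t$ be the iterates on this slice. Each entry of (3) lies in $[0,w_\ell]$, because $g_t(V)+D_t(V)\le1$. So the reward vectors have norm at most $\sqrt n$, and $\mathcal K$ has diameter at most $\sqrt{mn}$. For every realization,
$$\sum_t\langle\mathcal G(f_t,Z_t),\,Y-Z_t\rangle\le\tfrac32n\sqrt{mT}.$$

The estimates are unbiased given the past. Taking expectations and applying Corollary 1 gives
$$\mathbb E\sum_tR_{f_t}(Z_t)\ge\sum_tR_{\tilde f_t}(Y)-\tfrac32n\sqrt{mT}.$$

By Lemma 2, the proposals of this copy earn at least $e^{-2\delta}$ times the left-hand side in expectation. Hedge loses at most $\sqrt{mT\ln((n+1)(m+1))}$ against this copy. The theorem follows from $e^{-2\delta}(1-2\delta)\ge1-\epsilon$. ∎

*Proof of Theorem 4.* The optimum may be much smaller than $f(V)$, so we need a different bound on the reward vectors. Let
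$$M=\max_{|S|\le2}e^{-c(S)}f(S)\le\mathrm{OPT}_f.$$
If $M=0$, then $f=0$ and there is nothing to prove.

The coordinates of big items are constant on a slice, so we may set the corresponding entries of (3) to zero. Let $u$ be small. Then:

- $g(\{u\})\le e^\delta M$;
- if $v$ is small, then $d(u,v)\le e^{2\delta}M$;
- if $v$ is big and $z_{\ell v}\ne0$, then $w_\ell\le p_v$, so $w_\ell\,d(u,v)\le e^\delta M$.

Since $e^{2\delta}\le2$, every remaining entry is at most $2nM$.

On each slice, run OGA for $T=\lceil(6n^2m/\epsilon)^2\rceil$ rounds with $f_t=f$, and round a uniformly random iterate. Return the best ranking obtained. The average linear regret is at most $3n^2mM/\sqrt T\le\epsilon M/2$. The argument for Theorem 3 therefore gives expected value at least
$$(1-\epsilon)\,\mathrm{OPT}_{\tilde f}-\frac{\epsilon M}2\ge\Big(\frac1{2\sigma}-\epsilon\Big)\mathrm{OPT}_f.\qquad∎$$

## Appendix E. Proof of Theorem 5

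Manurangsi [15] proves the following for some sequence $\gamma_n\to0$. Under ETH, no polynomial-time algorithm distinguishes $n$-vertex graphs containing a $k$-clique from those in which every $k$ vertices induce at most $\gamma_n\binom k2$ edges. Instances with bounded $k$ can be solved by enumeration, so we may assume that $k$ is as large as needed.

Use the vertices as items. Give edges length $2\sigma$, and give all other distinct pairs length $1$. This is a $\sigma$-semi-metric. Set every probability to $p=1-\Lambda/k$ for a large integer constant $\Lambda$, and let $\zeta=(1+\Lambda)e^{-\Lambda}$. As $k\to\infty$,
$$\frac{\Lambda^2}{k^2}\sum_{i\le k}(i-1)p^i\to1-\zeta,\qquad\frac{\Lambda^2}{k^2}\sum_{i>k}(i-1)p^i\to\zeta.$$

Measure values in units of $k^2/\Lambda^2$. If there is a $k$-clique, ranking it first gives value at least $2\sigma(1-\zeta)-o(1)$.

In the sparse case, fix any ranking. One unit of length per pair contributes at most $1+o(1)$. The extra length of edges within the first $k$ positions contributes at most $\sigma\gamma_n\Lambda^2=o(1)$. The remaining edges contribute at most $2\sigma\zeta+o(1)$.

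For large $\Lambda$, the ratio between the two cases is below $\frac1{2\sigma}+\frac\epsilon2$. An algorithm with coefficient $\frac1{2\sigma}+\epsilon$ would therefore distinguish them, after $O(1/\epsilon)$ repetitions if it is randomized. ∎

## Appendix F. Proof of Lemma 3

Let $h(b,v)=v-b/(b+v)$ for $b\ge0$ and $v>0$.

*Uniqueness.* We have $\partial_vh\ge1$. The gap between two distinct positive solutions therefore grows at least as fast as $e^b$, so at most one of them is bounded.

*Existence.* For an integer $N\ge1$, solve the equation backward from $v_N(N)=1$. Since $h(b,1)>0$, the solution stays at most $1$. Since $h(b,1/2)<0$ for $b\ge1$, it stays at least $1/2$ on $[1,N]$. Since $v_N'\le v_N$, it stays at least $1/(2e)$ on $[0,1]$.

For $N'>N\ge b$, the growth bound gives $|v_{N'}(b)-v_N(b)|\le e^{b-N}$. Hence $v_N$ converges locally uniformly to a solution with values in $[1/(2e),1]$.

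*The bound on $v(0)$.* Put $y=2b+33/16$ and $\bar v=1-1/y$. Then
$$\bar v'=\frac2{y^2},\qquad h(b,\bar v)=\frac{2(y-1)}{y^2-y/16-2}-\frac1y.$$
After clearing denominators, $\bar v'\le h(b,\bar v)$ is equivalent to
$$(y^3-4y^2+2y+4)+\frac{y^2+2y}{16}\ge0.$$
With $y=2+s$ and $s\ge0$, the first term equals $s^3+2s^2-2s\ge-1/2$. The second term is at least $1/2$. So the inequality holds.

If $v(0)>\bar v(0)$, then $(v-\bar v)'\ge v-\bar v>0$ throughout, and $v$ would be unbounded. Thus $v(0)\le\bar v(0)=17/33$. ∎

## Appendix G. Proof of Theorem 7

We use the following form of Feige's coverage hardness, given in [5]. For all $\zeta>0$ and $\Lambda\ge1$, it is NP-hard to distinguish between these two cases for a set system and an integer $k$:

- **Yes:** some $k$ sets cover the universe.
- **No:** for every $j\le\Lambda k$, any $j$ sets cover at most a fraction $1-(1-1/k)^j+\zeta$ of it.

We may again assume that $k$ is large. After taking $\Lambda$ large and adjusting $\zeta$, we may replace the No bound by $1-e^{-j/k}+\zeta$ for *every* $j$.

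*The weight profile.* Let
$$\mu(b)=\exp\Big(-\int_0^b\frac{ds}{s+v(s)}\Big),\qquad I=\int_0^\infty\mu(b)\,e^{-b}\,db.$$
The function $\mu$ is decreasing, and $-b\mu'=\mu\tau'$. By (4) and integration by parts,
$$\rho\int_0^\infty\mu\,\tau'e^{-\tau}\,db=\int_0^\infty b\,(\mu-\mu')\,e^{-b}\,db=I.\tag{6}$$

*The instance.* Choose a small rational $\Delta\in(0,1)$, a large integer $N$, and rational numbers $\mu_i\in[(1-\Delta)\mu(i\Delta),\,\mu(i\Delta)]$ for $i\le N$. Take $N$ disjoint copies of the set system. Spread total weight $\Delta\mu_i$ uniformly over the universe of copy $i$.

The items are the sets of all copies, $g$ is the covered weight, and every probability equals $p=1-\Delta/k$. The numbers $\mu_i$ are rational constants, so duplicating elements makes $g$ proportional to an unweighted coverage function.

*The Yes case.* List the covers of copies $1,\dots,N$ in this order. Since $p^k\ge1-\Delta$, the value is at least $\sum_{i\le N}\Delta\mu_i(1-\Delta)^i$. This tends to $I$ as $\Delta\to0$ and $N\Delta\to\infty$.

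*The No case.* For $a,\lambda>0$, let
$$\Gamma(a,\lambda)=\sup_{x\ge0}\big(a(1-e^{-x})-\lambda x\big).$$
This function is nondecreasing in $a$. It equals $0$ for $a\le\lambda$, and $a-\lambda-\lambda\ln(a/\lambda)$ otherwise.

Consider a family $S$ of cost at most $\tau(b)$ that contains $kx_i$ sets of copy $i$. Each set costs at least $\Delta/k$, so $\sum_i\Delta x_i\le\tau(b)$. Taking $\lambda=\mu(b)$, we get
$$g(S)\le\sum_i\Delta\mu_i(1-e^{-x_i})+N\Delta\zeta\le\lambda\tau(b)+\int_0^b\Gamma(\mu(s),\lambda)\,ds+N\Delta\zeta.$$

Exchanging the order of integration shows that $\int_0^b\ln(\mu(s)/\mu(b))\,ds=\tau(b)$. Therefore
$$g(S)\le\int_0^b\big(\mu(s)-\mu(b)\big)\,ds+N\Delta\zeta=\int_0^b\mu\,\tau'\,ds+N\Delta\zeta.$$

The accepted set has cost at most $E$. Apply the last bound with $b=\tau^{-1}(E)$ and take expectations. By (6), every ranking has value at most
$$\int_0^\infty\mu\,\tau'e^{-\tau}\,ds+N\Delta\zeta=\alpha_\star I+N\Delta\zeta.$$
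Choosing first $\Delta$ and $N$, and then $\zeta$, makes the ratio between the two cases smaller than $\alpha_\star+\epsilon$. ∎

## Appendix H. Proof of Corollary 2

Let $N_u$ be the number of previous examinations of $u$, and let $\hat p_u$ be its empirical acceptance rate. Put
$$s_u=\sqrt{\frac{\ln(2nT^2)}{2N_u}},\qquad\bar p_u=\min\{1,\hat p_u+s_u\},$$
with $s_u=\infty$ and $\bar p_u=1$ when $N_u=0$. In each round, run the algorithm of Theorem 4 or Theorem 6 with the probabilities $\bar p$.

By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ we have $p_u\le\bar p_u\le p_u+2s_u$ for all items and all rounds. Rounds in which these inequalities fail contribute $O(1)$ to the expected regret.

In any other round, couple a $p$-user and a $\bar p$-user through common uniform variables. The $\bar p$-user accepts at least as long a prefix. The two prefixes differ only if the users disagree on an item that the $p$-user examines. Writing the probabilities as superscripts, every ranking $\pi$ therefore satisfies
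$$J^p_f(\pi)\le J_f^{\bar p}(\pi)\le J_f^p(\pi)+\sum_u\Pr\nolimits_p[u\text{ is examined}]\,\min\{1,2s_u\}.$$

The offline guarantee gives $\mathbb EJ^{\bar p}_f(\pi^t)\ge\alpha\,\mathrm{OPT}^{\bar p}_f\ge\alpha\,\mathrm{OPT}^p_f$, conditionally on the past. So the regret is at most $O(1)$ plus the expected sum of $\min\{1,2s_u\}$ over all examinations.Each examination increases $N_u$ by one, so each item contributes $O(\sqrt{T\log(2nT)})$ to this sum. Summing over the $n$ items completes the proof. ∎
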